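# Simultaneous Optimality in Generalized Least Squares Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Okui and Yoshimura average nested generalized least squares (GLS) estimators and prove asymptotic optimality under two losses, with a separate estimator for each. This paper determines how many losses one estimator can serve. The error variances have ratio at most a constant $\kappa$, and the benchmark for each loss is its best weight vector. A weight vector shared by the two losses costs exactly the factor $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$ in the worst case. Weights that vary with the variance of the observation remove this cost, relative to a fixed weight grid, under a moment condition, a diverging oracle risk and $\sqrt n$-consistent variance estimates. For normal errors with known variances and a fixed grid, we then find the limit of such improvements. A family of diagonal weighting matrices with entries in a fixed positive interval can be served, whenever the oracle risk is at least of order $\nu_n\to\infty$, if and only if its fat-shattering dimension is $o(\nu_n)$ at every scale. When the largest model is small relative to the normalized oracle risk $\xi$, the best risk ratio that can be guaranteed for $e^{c\xi}$ weighting matrices is exactly $1+2c$.

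JEL classification: C13, C51, C52

Keywords: model averaging, GLS, asymptotic optimality, minimax lower bound, fat-shattering dimension

## 1 Introduction

The usual justification of a model averaging method is asymptotic optimality in the sense of Li (1987): its loss approaches that of the best weight vector. Hansen (2007) establishes this property for nested least squares estimators. Cheng, Ing and Yu (2015) treat dependent errors, Peng, Li and Yang (2023) treat continuous weights, and Peng (2026) studies optimal rates for averaging affine estimators. In each case the loss is fixed before the estimator is constructed.

Under heteroskedasticity the choice of loss is not obvious. Liu, Okui and Yoshimura (2013, 2016), hereafter LOY, average GLS estimators and define a squared error loss for every positive definite weighting matrix. They single out the unweighted and the inverse-variance weighted loss and give a Mallows criterion for each. A researcher who reports one set of fitted values must therefore choose between two estimators, although readers may weight the observations in either way, or in some third way.

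This paper asks how far LOY's theorems can be strengthened by requiring one estimator to be optimal for several weighting matrices. We first show that a common weight vector cannot serve even LOY's two losses, and we compute the exact worst-case factor. We then construct a feasible estimator that does serve both, under a subset of LOY's assumptions.

Our main results concern larger families and assume normal errors with known variances. For diagonal weighting matrices with entries bounded above and away from zero, we give a necessary and sufficient condition on the family. For finite families, we obtain the exact worst-case cost when the largest model is small relative to the oracle risk. Both lower bounds hold for all estimators and need only two candidate models.

Several lines of work are related. Brown (1975) studies the estimation of normal means when the weights in the loss are incompletely specified. Rothblum and Yona (2021) and Tosh and Hsu (2022) construct predictors that compete with the best hypothesis on each of many subgroups. Their agnostic bounds, for bounded losses and i.i.d. data, have additive errors of order at least $\sqrt n$ in our units, which does not give optimality when the oracle risk grows slowly. Hu, Peale and Reingold (2022) show that the fat-shattering dimension governs the sample complexity of outcome indistinguishability. Our condition is of the same kind, but it is measured against the oracle risk, and it is necessary even when only two nested fits have to be matched.

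The proofs borrow three ideas. Lemma 1 is a Gaussian, matrix-valued version of the method of Chernov and Vovk (2009), in which each expert has its own loss. The iteration behind Theorem 3(i) extends the subgroup update of Tosh and Hsu (2022) and Globus-Harris, Kearns and Roth (2022). The splitting of a normal observation follows Nemirovski (2000).

Section 2 gives the setting, Section 3 treats LOY's two losses, and Section 4 treats families of losses. Section 5 concludes. All proofs are in the Appendix.

## 2 Model averaging under several losses

We observe $Y=\mu+e\in\mathbb R^n$. The errors are independent with mean zero, and $\Omega=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$ is their covariance matrix. The regressor matrices $X_1,\dots,X_M$ are nonrandom and have nested column spaces, with $1\le k_1<\dots<k_M$ linearly independent columns. Put
$$G_m=X_m(X_m'\Omega^{-1}X_m)^{-1}X_m'\Omega^{-1},\qquad G(W)=\sum_{m=1}^M w_mG_m .$$
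The vector $W$ lies in the unit simplex $\mathcal H_M$. As in LOY, $\mathcal H_M(N)$ is the subset whose weights are multiples of $1/N$, where $N$ is fixed.

For a positive definite matrix $A$, let $\|x\|_A^2=x'Ax$ and define
$$L_A(\hat\mu)=\|\hat\mu-\mu\|_A^2,\qquad L_A(W)=L_A(G(W)Y),\qquad R_A(W)=EL_A(W),\qquad \xi_A=\min_{W\in\mathcal H_M(N)}R_A(W).$$
Our $A$ is the inverse of LOY's $H$, so their two losses correspond to $A=I$ and $A=\Omega^{-1}$. We write $\xi_n=\xi_I$. The following assumption is in force throughout. Its upper bound only fixes the units.

**Assumption 1.** *There is a constant $\kappa$ such that $\kappa^{-1}\le\sigma_i^2\le1$ for all $i$ and $n$.*

## 3 The unweighted and the weighted loss

### 3.1 A common weighting vector

Let $\rho(\kappa)=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$.

**Assumption 2.** *The moments $E|e_i|^{4(N+1)}$ are uniformly bounded, and $\xi_n\to\infty$.*

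**Theorem 1.** *(i) If $W^\circ$ minimizes $R_{\Omega^{-1/2}}$ over $\mathcal H_M$, then*
$$R_A(W^\circ)\le\rho(\kappa)\min_{W\in\mathcal H_M}R_A(W)\qquad\text{for }A=I\text{ and }A=\Omega^{-1}.$$

*(ii) For each $\kappa>1$ there is a sequence of models with normal errors and $M=k_M=2$ that satisfies Assumptions 1 and 2 and has the following property. Every estimator $\hat\mu$ with values in the column space of $X_M$ satisfies*
$$\max_{A\in\{I,\Omega^{-1}\}}\frac{L_A(\hat\mu)}{\min_{W\in\mathcal H_M(N)}L_A(W)}\ge\rho(\kappa)-o_p(1).$$
*Moreover, $\min_{W\in\mathcal H_M}\max_{A\in\{I,\Omega^{-1}\}}R_A(W)/\xi_A\ge\rho(\kappa)-o(1)$.*

For example, $\rho(100)\approx3$. The obstruction applies to every estimator of the regression coefficients, so a better weight choice criterion cannot remove it.

### 3.2 An estimator that is optimal for both losses

We now let the weights depend on the observation, and we allow the variances to be estimated.

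**Assumption 3.** *$\hat\Omega=\mathrm{diag}(\hat\sigma_i^2)$ is positive definite and $\max_i|\hat\sigma_i^{-2}-\sigma_i^{-2}|=O_p(n^{-1/2})$.*

Define $\hat G_m$ and $\hat G(W)$ with $\hat\Omega$ in place of $\Omega$. Let $\hat A_1=I$ and $\hat A_2=\hat\Omega^{-1}$. For an $n\times n$ matrix $S$, put
$$\mathcal C_j(S)=\|Y-SY\|_{\hat A_j}^2+2\,\mathrm{tr}(\hat A_jS\hat\Omega),\qquad j=1,2.$$
At $S=\hat G(W)$ these are LOY's two feasible criteria. Let $\hat W_1$ and $\hat W_2$ be their minimizers over $\mathcal H_M(N)$. For $\lambda\in[0,1]$ define
$$S_\lambda=\hat T_\lambda\hat G(\hat W_1)+(I-\hat T_\lambda)\hat G(\hat W_2),\qquad \hat T_\lambda=\mathrm{diag}\left(\frac{\lambda\hat\sigma_i^2}{\lambda\hat\sigma_i^2+1-\lambda}\right).$$
Let $\hat\lambda$ be the smallest $\lambda$ such that
$$\mathcal C_j(S_\lambda)\le\mathcal C_j(\hat G(\hat W_j))\qquad\text{for both }j=1\text{ and }j=2.\tag{1}$$
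The estimator is $\tilde\mu=S_{\hat\lambda}Y$.

**Theorem 2.** *A solution of (1) always exists. Under Assumptions 1–3,*
$$L_A(\tilde\mu)\le(1+o_p(1))\min_{W\in\mathcal H_M(N)}L_A(W)\qquad\text{for both }A=I\text{ and }A=\Omega^{-1}.$$

The benchmark uses the true $\Omega$, and no growth condition on $k_M$ is needed. Each fitted value is a convex combination of the feasible GLS fits. Noisier observations lean toward $\hat W_1$ and more precise ones toward $\hat W_2$. Beyond LOY's procedure, the computation requires only a search over $\lambda$.

## 4 Families of weighting matrices

**Assumption 4.** *The errors are normal and $\Omega$ is known.*

For a family $\mathcal A_n$ of positive definite matrices, define
$$\mathcal R_n(\hat\mu)=\sup_{A\in\mathcal A_n}\frac{EL_A(\hat\mu)}{\xi_A}.$$
The estimator may depend on the family but not on the member by which it is judged. Rescaling a matrix does not change its ratio.

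### 4.1 A necessary and sufficient condition

Suppose that the matrices are diagonal, $A=\mathrm{diag}(a_1,\dots,a_n)$. A set $U$ of observations is *$\gamma$-shattered* if there are levels $h_i$ such that, for every $s\in\{-1,1\}^U$, some member of $\mathcal A_n$ has $s_i(a_i-h_i)\ge\gamma$ for all $i\in U$. The fat-shattering dimension $d_\gamma(\mathcal A_n)$ is the largest size of such a set.

**Theorem 3.** *Suppose that Assumptions 1 and 4 hold. Fix $\delta\in(0,1)$, let $\mathcal A_n$ consist of diagonal matrices with diagonal entries in $[\delta,1]$, and let $\nu_n\to\infty$ be given.*

*(i) If $d_\gamma(\mathcal A_n)=o(\nu_n)$ for every $\gamma>0$, there is an estimator with $\limsup\mathcal R_n(\hat\mu)\le1$ for every sequence of nested designs and means such that $\liminf\xi_n/\nu_n>0$.*

*(ii) If $\limsup d_\gamma(\mathcal A_n)/\nu_n>0$ for some $\gamma>0$, then along a subsequence there are designs with $M=k_M=2$ and finite sets $\Theta_n$ of means, on which $\xi_n\asymp\nu_n$ uniformly, such that every estimator satisfies*
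$$\max_{\mu\in\Theta_n}\mathcal R_n(\hat\mu)\ge1+\gamma^2/4-o(1).$$

The theorem decides the question for each individual family. We give two examples.

First, let $a_i$ be an arbitrary monotone function of $\sigma_i^2$ with values in $[\delta,1]$. Order a shattered set by variance and take the two alternating sign patterns. The difference of the corresponding weight functions has total variation at least $4\gamma(|U|-1)$ and at most 2, so $d_\gamma\le1+1/(2\gamma)$. One estimator thus serves all these losses, however slowly $\nu_n$ diverges. For $\delta\le1/\kappa$ they include, up to scale, every $\Omega^{-t}$ with $0\le t\le1$.

Second, let $a_i=1$ on a subgroup and $a_i=\delta$ elsewhere. For $\gamma\le(1-\delta)/2$, $d_\gamma$ is the Vapnik–Chervonenkis dimension of the class of subgroups. The subgroups cut out by half-spaces in $p<n$ covariates in general position can therefore be served if and only if $p=o(\nu_n)$.

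### 4.2 The exact cost of a finite family

We now allow matrices that are neither diagonal nor well conditioned. Let $J=|\mathcal A_n|$ and $\underline\xi=\min_{A\in\mathcal A_n}\xi_A$.

**Theorem 4.** *Suppose that Assumptions 1 and 4 hold and that $0\prec A\preceq I$ for all $A\in\mathcal A_n$.*

*(i) Let $\Lambda=2\log J+2N\log M$. There is an estimator such that, for every $\mu$ and every $A\in\mathcal A_n$,*
$$EL_A(\hat\mu)\le\xi_A+\Lambda+2\sqrt{k_M\Lambda}.$$
*Hence $\limsup\mathcal R_n(\hat\mu)\le1+2c$ whenever $k_M=o(\underline\xi)$ and $\log J\le c\,\underline\xi$.*

*(ii) For all $c,\epsilon>0$ there is a sequence of designs with $\Omega=I$ and $M=k_M=2$, families of diagonal matrices with bounded condition numbers, and finite sets $\Theta_n$ of means with the following properties. Uniformly on $\Theta_n$, $\underline\xi\to\infty$ and $\log J\le c\,\underline\xi$, and every estimator satisfies*
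$$\liminf\ \max_{\mu\in\Theta_n}\mathcal R_n(\hat\mu)\ge1+2c-\epsilon .$$

The condition $k_M=o(\underline\xi)$ is the analogue of the second half of LOY's Assumption 10. In that regime the worst-case cost of serving $J$ losses is, to first order, $2\log J$ units of variance.

## 5 Conclusion

LOY's two optimality properties cannot in general be obtained from one weight vector, but they can be obtained from one estimator. Under normality and with known variances, the same is true of much larger families of losses, and Theorems 3 and 4 locate the point at which it stops being true.

Three questions remain open. We do not extend the upper bounds of Section 4 to nonnormal errors or estimated variances. We do not determine the exact constant in Theorem 4 when $k_M$ is comparable to the oracle risk. Finally, the estimators of Section 4 are designed to establish what is attainable, and we make no claim about their computational cost.

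## A Mathematical appendix

We use $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for constants depending only on $\kappa$, $N$, $\delta$ and the moment bound. Let
$$b_m=(I-G_m)\mu,\qquad r_m=\|b_m\|_{\Omega^{-1}}^2+k_m .$$
The matrices $\Omega^{-1/2}G_m\Omega^{1/2}$ are nested orthogonal projections. Therefore $\|G_m\|$ and $\|I-G_m\|$ are at most $\sqrt\kappa$, $0\preceq G_m\Omega\preceq\Omega$, and
$$R_{\Omega^{-1}}(W)=\sum_{m,l}w_mw_l\left(\|b_{m\vee l}\|_{\Omega^{-1}}^2+k_{m\wedge l}\right)\ge\sum_mw_m^2r_m .$$
We also have $R_I\le R_{\Omega^{-1}}\le\kappa R_I$, and nonzero grid weights are at least $1/N$. It follows that
$$\sum_mw_mr_m\le N\kappa R_I(W)\quad\text{for }W\in\mathcal H_M(N),\qquad r_m\ge\max(m,\xi_n).\tag{2}$$

### A.1 Proof of Theorem 1

*Part (i).* Let $B=\Omega^{-1/2}$, $x=G(W^\circ)Y-\mu$ and $y=G(W)Y-\mu$, where $W\in\mathcal H_M$. The first-order condition for $W^\circ$ is $Ex'By\ge Ex'Bx$. By the Cauchy–Schwarz inequality,
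$$(Ex'Bx)^2\le E(x'BA^{-1}Bx)\,E(y'Ay).$$
The numbers $t_i=A_{ii}/B_{ii}$ have ratio at most $\sqrt\kappa$. Kantorovich's inequality gives $(\sum p_it_i)(\sum p_i/t_i)\le\rho(\kappa)$ for every probability vector $p$. Taking $p_i\propto B_{ii}Ex_i^2$ yields
$$E(x'Ax)\,E(x'BA^{-1}Bx)\le\rho(\kappa)(Ex'Bx)^2 .$$
The two displays imply $Ex'Ax\le\rho(\kappa)Ey'Ay$.

*Part (ii).* Let $q=\sqrt\kappa$ and $n=2\ell+1$. Observation 1 has mean zero and unit variance, and the first regressor is its indicator. The second regressor $x$ vanishes there. The other observations form two groups of size $\ell$, with
$$(x_i,\mu_i,\sigma_i^2)=(1,\,-1,\,1)\qquad\text{and}\qquad(x_i,\mu_i,\sigma_i^2)=(q^{-1/2},\,q^{1/2},\,q^{-2}).$$
On these two groups, a fit with coefficient $\beta$ on $x$ has unweighted and weighted losses
$$\ell(1+q)\left(1+\frac{\beta^2}{q}\right)\qquad\text{and}\qquad\ell q(1+q)\left(1+\frac{(\beta-q+1)^2}{q}\right).$$
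In particular, $\xi_n\to\infty$. Model 1 has unweighted loss $\ell(1+q)+e_1^2$. Model 2 has weighted loss $\ell q(1+q)+\chi_2^2$. For every $\beta$, one of $|\beta|$ and $|\beta-q+1|$ is at least $(q-1)/2$, and $1+(q-1)^2/(4q)=\rho(\kappa)$. This proves the claim about losses. For risks, apply the same calculation to $G(W)\mu$ and use $R_A(W)\ge\|G(W)\mu-\mu\|_A^2$. ∎

### A.2 Proof of Theorem 2

*Step 1: existence.* Write $F_j=\hat G(\hat W_j)$, $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$. By construction, $\sum_j\lambda_j\hat A_j(F_j-S_\lambda)=0$. When we expand the criteria around $S_\lambda$, the linear terms therefore cancel:
$$\sum_j\lambda_j\{\mathcal C_j(F_j)-\mathcal C_j(S_\lambda)\}=\sum_j\lambda_j\|(F_j-S_\lambda)Y\|_{\hat A_j}^2\ge0 .$$
So the closed sets $\{\lambda:\mathcal C_j(S_\lambda)\le\mathcal C_j(F_j)\}$, $j=1,2$, cover $[0,1]$. The first contains 1 and the second contains 0. They intersect because $[0,1]$ is connected.

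*Step 2: uniform bounds.* Let $A_1=I$ and $A_2=\Omega^{-1}$. We use two known facts. First, Theorem 2 of Whittle (1960) gives, for nonrandom $a$ and $B$,
$$E(a'e)^4\le C\|a\|^4,\qquad E\{e'Be-\mathrm{tr}(B\Omega)\}^4\le C(\mathrm{tr}\,B'B)^2 .$$
Second, under Assumptions 1 and 2,
$$\max_{W\in\mathcal H_M(N)}\left|L_{A_j}(W)/R_{A_j}(W)-1\right|\to_p0 .\tag{3}$$
This is display (8) of LOY (2013), applied to the original and to the standardized data. Their Assumption 3 holds because $\|G(W)\|\le\sqrt\kappa$.

Stochastic orders below are uniform in $m$ and $\lambda$. If $EV_m^4\le Cr_m^2$ for all $m$, then (2) gives $E\max_m(V_m/r_m)^4\le C/\xi_n$, so $V_m=o_p(r_m)$.

Because $\hat G_mG_m=G_m$ and $X_m'\Omega^{-1}(I-G_m)=0$,
$$\hat G_m-G_m=\hat G_m\hat\Omega(\hat\Omega^{-1}-\Omega^{-1})(I-G_m).$$
Hence
$$\|(\hat G_m-G_m)Y\|=O_p(n^{-1/2})(\sqrt{r_m}+\|e\|)=o_p(\sqrt{r_m}).\tag{4}$$

Let $\hat D_\lambda$ be any of the four paths $\hat A_j\hat T_\lambda$ and $\hat A_j(I-\hat T_\lambda)$, and let $D_\lambda$ be its counterpart based on $\Omega$. Then $D_\lambda$ and its derivative $\dot D_\lambda$ are bounded, and $\|\hat D_\lambda-D_\lambda\|=O_p(n^{-1/2})$. Define
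$$Z_m(D)=e'D(G_mY-\mu)-\mathrm{tr}(DG_m\Omega),$$
and define $\hat Z_m(D)$ with $\hat G_m$ and $\hat\Omega$ instead. Whittle's bounds give $EZ_m(D)^4\le C\|D\|^4r_m^2$ for nonrandom $D$. Since
$$|Z_m(D_\lambda)|\le|Z_m(D_0)|+\int_0^1|Z_m(\dot D_t)|\,dt,$$
we obtain $Z_m(D_\lambda)=o_p(r_m)$.

The difference $\hat Z_m(\hat D_\lambda)-Z_m(D_\lambda)$ consists of three terms.

- The term $e'(\hat D_\lambda-D_\lambda)(\hat G_mY-\mu)$ is $O_p(\sqrt{r_m})$, by (3) at the vertices and (4).
- The trace term involves a matrix of rank at most $2k_m$ and norm $O_p(n^{-1/2})$, so it is $o_p(r_m)$.
- The term $e'D_\lambda(\hat G_m-G_m)Y$ is at most $\|G_m'D_\lambda e\|\,o_p(\sqrt{r_m})$ in absolute value, because $(\hat G_m-G_m)Y$ lies in the range of $G_m$.

For the last term, $\|G_m'D_\lambda e\|^2\le e'B_me$, where
$$B_m=2D_0G_mG_m'D_0+2\int_0^1\dot D_tG_mG_m'\dot D_t\,dt .$$
This matrix is positive semidefinite, with norm at most $C$ and trace at most $Ck_m$. Whittle's bound gives $e'B_me=O_p(r_m)$. Altogether,
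$$\hat Z_m(\hat D_\lambda)=o_p(r_m).\tag{5}$$

*Step 3: optimality.* For every $S$,
$$\mathcal C_j(S)-\|e\|_{\hat A_j}^2=\|SY-\mu\|_{\hat A_j}^2-2\{e'\hat A_j(SY-\mu)-\mathrm{tr}(\hat A_jS\hat\Omega)\}.\tag{6}$$
For $S=\hat G(W)$, the term in braces is $\sum_mw_m\hat Z_m(\hat A_j)$. By (2)–(5), the right side of (6) equals $(1+o_p(1))R_{A_j}(W)$ uniformly on the grid. Its minimum is therefore $(1+o_p(1))\xi_{A_j}$, and $R_I(\hat W_j)=O_p(\xi_n)$.

For $S=S_\lambda$, the term in braces is
$$\sum_m\hat w_{1m}\hat Z_m(\hat A_j\hat T_\lambda)+\sum_m\hat w_{2m}\hat Z_m(\hat A_j(I-\hat T_\lambda)),$$
which is $o_p(\xi_n)$ by (2) and (5). Now (1) and (6) give $\|\tilde\mu-\mu\|_{\hat A_j}^2\le(1+o_p(1))\xi_{A_j}$. Assumption 3 allows us to replace $\hat A_j$ by $A_j$, and (3) allows us to replace $\xi_{A_j}$ by $\min_WL_{A_j}(W)$. ∎

### A.3 Lemmas for the proofs of Theorems 3 and 4

We may use auxiliary randomness. Averaging an estimator over it does not increase any quadratic risk.

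Let $\beta_t$ be a standard Brownian bridge in $\mathbb R^n$, independent of $Y$. Under Assumption 4, $tY+\Omega^{1/2}\beta_t$ is a Brownian motion with drift $\mu$ and covariance $\Omega$. For any positive fractions $\tau_0,\tau_1,\dots$ with sum one, its normalized increments give independent vectors $Y^{(t)}\sim N(\mu,\Omega/\tau_t)$. We call this *splitting* $Y$.

**Lemma 1.** *Let $Y^*\sim N(\mu,\Sigma)$ with known $\Sigma\preceq\omega I$. Consider finitely many nonrandom pairs $(A_j,f_j)$ with $0\prec A_j\preceq I$ and $f_j\in\mathbb R^n$, and numbers $\pi_j>0$ with $\sum_j\pi_j\le1$. There is an estimator $z$ such that, for all $\mu$ and $j$,*
$$E\|z-\mu\|_{A_j}^2\le\|f_j-\mu\|_{A_j}^2+2\omega\log(1/\pi_j).$$

*Proof.* By adding independent noise and rescaling, we may assume $\Sigma=I$ and $\omega=1$. As above, construct a standard Brownian motion $Y_t$ with drift $\mu$ on $[0,1]$. Starting from $\phi_j(0)=0$, solve
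$$z_t=\Big(\sum_j\pi_je^{\phi_j}A_j\Big)^{-1}\sum_j\pi_je^{\phi_j}A_jf_j,\qquad g_j=A_j(f_j-z_t),$$
$$d\phi_j=g_j'(dY_t-z_t\,dt)-\tfrac12\|g_j\|^2dt .$$
The vector $z_t$ is a smooth function of the normalized weights, which range over a compact simplex. The coefficients are therefore bounded and Lipschitz in $\phi$, and there is a unique strong solution. It is the same functional of the path for every $\mu$, since the laws of the path are equivalent. It can be taken jointly measurable in the path and the $f_j$.

Itô's formula gives $de^{\phi_j}=e^{\phi_j}g_j'(dY_t-z_t\,dt)$. The definition of $z_t$ gives $\sum_j\pi_je^{\phi_j}g_j=0$. Thus $\sum_j\pi_je^{\phi_j}$ is constant in time, and $\phi_j(1)\le\log(1/\pi_j)$. On the other hand, $A_j^2\preceq A_j$ implies
$$2E\phi_j(1)=E\int_0^1\{2g_j'(\mu-z_t)-\|g_j\|^2\}\,dt\ge E\int_0^1\|z_t-\mu\|_{A_j}^2dt-\|f_j-\mu\|_{A_j}^2 .$$
Take $z=\int_0^1z_t\,dt$ and apply Jensen's inequality. ∎

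**Lemma 2** (Mendelson and Vershynin, 2003, Theorem 1). *There are absolute constants $c_0,C_0>0$ with the following property. For any class of functions bounded by one, any probability measure $Q$ and any $\epsilon\in(0,1)$, every $\epsilon$-separated subset of the class in $L_2(Q)$ has at most $(2/\epsilon)^{C_0d_{c_0\epsilon}}$ elements.*

### A.4 Proof of Theorem 3

*Part (i).*

*Step 1: construction.* Fix $\epsilon\in(0,1/2)$ and put
$$K=\lceil1/\epsilon\rceil,\qquad\omega=(K+1)/\epsilon,\qquad D=C_0\,d_{c_0\epsilon}(\mathcal A_n)\log(2/\epsilon).$$
Split $Y$ into $Y^{(0)}$, with fraction $1-\epsilon$, and $Y^{(1)},\dots,Y^{(K+1)}$, each with fraction $1/\omega$. Let $f_W=G(W)Y^{(0)}$, so that $EL_A(f_W)\le R_A(W)/(1-\epsilon)$.

A grid vector $W$ is the average of $N$ vertices $m_1,\dots,m_N$. Set $\pi(W)=\prod_j\{m_j(m_j+1)\}^{-1}$. These numbers sum to at most one. By (2), $\max_jm_j\le N^2\kappa R_I(W)$, so
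$$\log(1/\pi(W))\le C\log(2+R_I(W)).\tag{7}$$

We apply Lemma 1 repeatedly, conditionally on the past and with all $A_j=I$. First, use $Y^{(1)}$ to combine the $f_W$, with weights $\pi(W)$, into $z_1$.

Given $z_t$, apply Lemma 2 for each $W$ with $Q(\{i\})\propto(f_W-z_t)_i^2$. This yields a set $\mathcal N_{t,W}\subset\mathcal A_n$ of at most $e^D$ matrices such that every $A\in\mathcal A_n$ has some $\tilde A\in\mathcal N_{t,W}$ with
$$\|(A-\tilde A)(f_W-z_t)\|\le\epsilon\|f_W-z_t\|.$$
Greedy selection from a countable dense subset of $\mathcal A_n$ makes the choice measurable. If $f_W=z_t$, any single matrix suffices.

Use $Y^{(t+1)}$ to combine the following candidates into $z_{t+1}$: the vector $z_t$, with weight $1/2$, and the vectors $z_t+\tilde A(f_W-z_t)$ for $\tilde A\in\mathcal N_{t,W}$, with weights $\pi(W)e^{-D}/2$. The estimator is $\hat\mu=K^{-1}\sum_{t=1}^Kz_t$.

*Step 2: risk.* Fix $A\in\mathcal A_n$ and let $W$ attain $\xi_A$. Then $\xi_n\le R_I(W)\le\xi_A/\delta$. Write $u_t=E\|z_t-\mu\|^2$ and $\Gamma=\log(2+\xi_A)$. Lemma 1 and (7) give $u_1\le C\xi_A+C\omega\Gamma$ and $u_{t+1}\le u_t+2\omega\log2$. Hence
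$$u_t\le C\xi_A+C\epsilon^{-3}\Gamma\qquad\text{for all }t\le K+1.\tag{8}$$

Let $x=z_t-\mu$ and $v=f_W-z_t$. Since $A^2\preceq A$,
$$\|x+Av\|^2\le\|x\|^2+2x'Av+v'Av=\|x\|^2+L_A(f_W)-L_A(z_t).$$
Replacing $A$ by $\tilde A$ increases the left side by at most
$$2\epsilon\|v\|(\|x\|+\|v\|)\le7\epsilon(\|x\|^2+\|f_W-\mu\|^2).$$
Applying Lemma 1 to this candidate gives
$$EL_A(z_t)\le\frac{\xi_A}{1-\epsilon}+u_t-u_{t+1}+C\epsilon(u_t+\xi_A)+C\omega(D+\Gamma).$$
Average over $t$. The differences $u_t-u_{t+1}$ telescope, and (8) and Jensen's inequality yield
$$EL_A(\hat\mu)\le(1+C\epsilon)\xi_A+C\epsilon^{-2}\{D+\log(2+\xi_A)\}.$$

Choose $\epsilon=\epsilon_n\to0$ so slowly that $\epsilon_n^{-2}(D+\sqrt{\nu_n})=o(\nu_n)$. This choice depends only on $\mathcal A_n$ and $\nu_n$. Since $\xi_A\ge\delta\xi_n$, part (i) follows.

*Part (ii).*

*Step 1: construction.* Along a subsequence there is a $\gamma$-shattered set $U$ of size $\ell\asymp\nu_n$ and an observation $i_0\notin U$. Necessarily $\gamma\le1/2$. Let $a^s$ be the diagonal of a matrix realizing the sign pattern $s$. Put $\theta^2=\delta\gamma^2/(8\kappa)$ and
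$$\mu_i=\theta(\gamma+s_i)\quad(i\in U),\qquad\mu_i=0\quad(i\notin U).$$
Model 1 contains the indicator of $i_0$, and model 2 adds the indicator of $U$.

Let $\Theta_n$ consist of the means with $|\sum_is_i|\le\ell/2$. Every averaged fit is constant on $U$, so $\frac34\ell\theta^2\le\xi_n\le1+4\ell\theta^2$ on $\Theta_n$.

Now draw $s$ uniformly from $\{-1,1\}^U$. Define $\bar a_i=(a_i^s+a_i^{-s})/2$ and $P=\theta^2\sum_{i\in U}E\bar a_i\le\ell\theta^2$.

*Step 2: the oracle risks.* Shattering gives $E(a_i^{-s}s_i)=E\{(a_i^{-s}-h_i)s_i\}\le-\gamma$. Using model 1,
$$E\xi_{a^{-s}}\le1+\theta^2\sum_{i\in U}E\,a_i^{-s}(1+\gamma^2+2\gamma s_i)\le1+P-\ell\theta^2\gamma^2 .$$
On $U$, model 2 fits the constant $\theta\gamma+\Delta$, where
$$\Delta=\frac{\sum_{i\in U}\sigma_i^{-2}(\theta s_i+e_i)}{\sum_{i\in U}\sigma_i^{-2}},\qquad E\Delta^2\le\frac{\kappa\theta^2+1}{\ell}\le\frac2\ell .$$
Thus $E\xi_{a^s}\le1+(\sqrt P+\sqrt2)^2$, and
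$$\tfrac12E(\xi_{a^s}+\xi_{a^{-s}})\le P-\tfrac12\ell\theta^2\gamma^2+O(\sqrt\ell).\tag{9}$$

*Step 3: an arbitrary estimator.* Write $\hat\mu_i=\theta(\gamma+y_i)$ and $g_i(s)=\bar a_is_i$. Since $\bar a_i\ge\delta$, completing the square gives
$$E\,\bar a_i(y_i-s_i)^2\ge E\bar a_i-\delta^{-1}E\{E(g_i\mid Y)^2\}.$$
The function $g_i$ is odd and bounded by one. Its expansion $g_i=\sum_{B\subset U}c_B\prod_{j\in B}s_j$ therefore has $c_\emptyset=0$ and $\sum_Bc_B^2\le1$. Conditioning on $Y$ replaces each $s_j$ by
$$t_j=\tanh\{\theta(Y_j-\theta\gamma)/\sigma_j^2\}.$$
The $t_j$ are independent with mean zero. Since $\tanh^2x\le x^2$, we have $Et_j^2\le2\kappa\theta^2=\delta\gamma^2/4<1$. By orthogonality, $E\{E(g_i\mid Y)^2\}\le\delta\gamma^2/4$. Therefore
$$E\sum_{i\in U}\bar a_i(\hat\mu_i-\mu_i)^2\ge P-\tfrac14\ell\theta^2\gamma^2 .\tag{10}$$

We may clip $\hat\mu_i$ to $[-2\theta,2\theta]$, which increases no diagonal loss. The means outside $\Theta_n$ have probability at most $2e^{-\ell/8}$, so they contribute $o(1)$ to (10). Writing $\varrho=\max_{\Theta_n}\mathcal R_n(\hat\mu)$, we obtain from (9) and (10)
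$$P-\tfrac14\ell\theta^2\gamma^2\le\varrho\left\{P-\tfrac12\ell\theta^2\gamma^2+O(\sqrt\ell)\right\}+o(1).$$
As $P\le\ell\theta^2$, this gives $\varrho\ge1+\gamma^2/4-o(1)$. ∎

### A.5 Proof of Theorem 4

*Part (i).* If $\Lambda=0$, use the only candidate model. Otherwise split $Y$ with fractions $1-\tau$ and $\tau$. Apply Lemma 1 to the second part, with the pairs $(A,G(W)Y^{(0)})$ for $A\in\mathcal A_n$ and $W\in\mathcal H_M(N)$. There are at most $JM^N$ pairs, and we weight them equally.

Since $A\preceq\Omega^{-1}$, the variance part of $R_A(W)$ is at most $k_M$. Splitting multiplies this part by $1/(1-\tau)$. Hence
$$EL_A(\hat\mu)\le\xi_A+\frac{\tau k_M}{1-\tau}+\frac\Lambda\tau .$$
Choosing $\tau/(1-\tau)=\sqrt{\Lambda/k_M}$ gives the stated bound. The limit follows because $\log M\le k_M$.

*Part (ii).* We use the sparse normal means prior of Donoho, Johnstone, Hoch and Stern (1992). Fix $\eta\in(0,1/2)$ and an integer $q\ge2$, and put
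$$\theta^2=2(1-\eta)\log q,\qquad p=\left\lceil\frac{\log(q+1)}{c\eta}\right\rceil,\qquad P=p\eta .$$

*Step 1: construction.* Observation 1 has mean zero. The others form $\ell\to\infty$ blocks, each with $q$ *test* observations and $p$ *padding* observations. In each block one test observation, the *hole*, has mean 0, and the other test observations have mean $\theta$. Each padding observation has mean $\pm\sqrt\eta$. Let $\Theta_n$ contain all such means. Model 1 contains the indicator of observation 1, and model 2 adds the indicator of all test observations.

For each of the $q^\ell$ hole patterns $V$, let $A_V$ be diagonal with entry $q^{-2}$ at the test observations outside $V$ and entry 1 elsewhere. The family consists of $I$ and all the $A_V$.

Every averaged fit vanishes on the padding, so $\underline\xi\ge\ell P$. Consequently $\log J\le\ell\log(q+1)\le c\,\underline\xi$. For the true pattern $V$, models 1 and 2 respectively give
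$$\xi_{A_V}\le1+\ell(P+\theta^2/q),\qquad\xi_I\le2+\ell(P+\theta^2).\tag{11}$$

*Step 2: the Bayes risk.* Draw the holes and signs independently and uniformly, and use the loss matrix $(1-\eta)A_V+\eta I$. It has weight 1 on holes and padding, and weight at least $\eta$ everywhere. By the bound on $\tanh$ used above, the padding of a block has Bayes risk at least $(1-2\eta)P$.

Let $\varpi_i$ be the posterior probability that test observation $i$ is the hole. Its posterior risk is at least
$$\min_z\{\varpi_iz^2+\eta(1-\varpi_i)(z-\theta)^2\}=\theta^2\varpi_i\psi(\varpi_i),\qquad\psi(x)=\frac{\eta(1-x)}{x+\eta(1-x)} .$$
The test observations of a block thus contribute at least $\theta^2E\psi(\varpi_*)$, where $\varpi_*$ is the posterior probability of the true hole. Label that hole 1 within its block. Then
$$\varpi_*\le\exp\Big[\theta\Big\{\theta-e_1-\max_{2\le i\le q}(-e_i)\Big\}\Big].$$
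The maximum is $(1+o_p(1))\sqrt{2\log q}$ as $q\to\infty$. Hence $\varpi_*\to_p0$ and $E\psi(\varpi_*)\to1$.

*Step 3: comparison.* With $\varrho=\max_{\Theta_n}\mathcal R_n(\hat\mu)$, Step 2 and (11) give
$$(1-2\eta)P+\theta^2E\psi(\varpi_*)\le\varrho\{P+(\eta+1/q)\theta^2+2/\ell\}.$$
Let $\ell\to\infty$. As $q\to\infty$ we have $\theta^2/P\to2c(1-\eta)$, so the resulting lower bound for $\varrho$ tends to
$$\frac{1-2\eta+2c(1-\eta)}{1+2c\eta(1-\eta)} .$$
This tends to $1+2c$ as $\eta\to0$. Choosing $\eta$ small and then $q$ large completes the proof. ∎
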